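\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Zeroth-Order Adam with Its Own Step:\\ The Threshold in $\eps$ and the Floor Below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a diagonal quadratic, zeroth-order momentum descent along random sign vectors contracts in mean square exactly when its step is below an explicit limit $\gamma^\ast$. \citet{kyo} proved this for a step fixed in advance, and predicted by a mean-field argument that zeroth-order Adam stops on a noise floor exactly when its constant $\eps$ is below $\eps^\ast=\eta/\gamma^\ast$. We analyze the unmodified algorithm, for all $0<\beta_1^2<\beta_2<1$ and every dimension $d\ge3$. One Lyapunov exponent decides the outcome from every start. When it is negative the error vanishes almost surely and in every moment, and when it is positive the average error stays above a floor. It is negative for every $\eps\ge\eps^\ast$ and, contrary to the prediction, in a window below $\eps^\ast$. The window has relative width $O(r^{-2})$, where $r$ is the effective rank of the Hessian, whatever the condition number, and this order is attained. For large $r$ and $\beta_2\ge0.95$, from a spread-out start, we also compute the floor: every coordinate, the weakest included, is asymptotically Gaussian, with an explicit variance that holds to relative error $r^{-1/2+o(1)}$.
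\end{abstract}

\section{Introduction}

Whether an optimizer recovers a weak direction depends on whether its error keeps falling or stops. \citet{kyo} measures this by a precision wall, and finds that in zeroth-order Adam the small constant $\eps$ in the denominator controls it. The theorem behind that finding, Proposition~1 of that paper, gives the stability limit and the stationary errors of momentum descent at a fixed step. Adam's step is random and depends on the perturbation it multiplies, so the moment recursion that proves the proposition does not close for Adam. The passage to Adam is made there by an approximation, and is marked as such.

We prove counterparts of both halves of the proposition for Adam itself. Our main result is a global criterion for convergence, with the location of its threshold to the best possible order (Section~\ref{sec:main}). It shows that the rule $\eps=1.1\,\eps^\ast$ removes the floor on every diagonal quadratic in dimension at least three, and that the margin $1.1$ is not needed for convergence. Our second result gives the height of the floor and the distribution of the error on it (Section~\ref{sec:floor}).

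Section~\ref{sec:setup} fixes the notation. Sections~\ref{sec:discussion}--\ref{sec:limits} contain a discussion, earlier work and what remains open. The proofs are in Appendices~\ref{app:one}--\ref{app:three}.

\section{Problem and Notation}
\label{sec:setup}

\textbf{The problem.}
The loss is $\frac12e^\top He$, where $e\in\R^d$ is the error, $d\ge3$, and $H\succ0$ has eigenvalues $\lambda_i$. Unless stated otherwise $H$ is diagonal. Write $\tau=\tr H$ and let $r=\tau/\lambda_{\max}$ be the \emph{effective rank}. The vectors $z_0,z_1,\dots$ are independent and uniform on $\{\pm1\}^d$, and $\F_t$ is generated by $z_0,\dots,z_{t-1}$. The gradient is $g_t=He_t$, its Euclidean norm is $G_t=|g_t|$, and the two-point difference along $z_t$ equals $a_t=\ip{z_t}{g_t}$.

\textbf{The optimizer.}
We apply Adam~\citep{adam}, with bias correction, to the estimate $a_tz_t$. All coordinates share one second moment. With $\beta=\beta_1$, $m_{-1}=0$ and $v_{-1}=0$,
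\begin{equation}
\label{eq:adam}
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)a_tz_t, &\qquad v_t&=\beta_2v_{t-1}+(1-\beta_2)a_t^2,\\
e_{t+1}&=e_t-\gamma_tm_t, & \gamma_t&=\frac{\eta/(1-\beta^{t+1})}{\sqrt{v_t/(1-\beta_2^{t+1})}+\eps}.
\end{aligned}
\end{equation}
Throughout, $\eta,\eps>0$ and $0<\beta^2<\beta_2<1$. Put
\[
\kappa=\frac{\beta}{1+\beta},\qquad b=\frac{\beta}{1-\beta},\qquad L=\frac{2(1+\beta)}{1-\beta},\qquad \theta=\frac{\beta}{\sqrt{\beta_2}}<1.
\]
The letters $c,C$ denote positive constants that may change from line to line. Since $v_t\ge(1-\beta_2)\beta_2^{l}a_{t-l}^2$,
\begin{equation}
\label{eq:kick}
\beta^l\gamma_t|a_{t-l}|\le C(\beta,\beta_2)\,\eta\,\theta^l\qquad(0\le l\le t).
\end{equation}

\textbf{What is known at a fixed step.}
Let $\gamma^\ast$ be the root of $\psi(\gamma)=1$, where
\[
\psi(\gamma)=\frac\gamma2\sum_i\frac{\lambda_i}{1+\kappa\gamma\lambda_i}.
\]
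Proposition~1 of \citet{kyo} shows that at a constant step the second moments contract below $\gamma^\ast$ and diverge above it. At $\gamma^\ast$ they have the stationary states
\begin{equation}
\label{eq:kyo}
\E e_i^2=\frac{\gamma^\ast G^2}{2\lambda_i(1+\kappa\gamma^\ast\lambda_i)},
\end{equation}
with $G$ undetermined. The mean-field prediction for \eqref{eq:adam} is $G=\max(\eps^\ast-\eps,0)$, where $\eps^\ast=\eta/\gamma^\ast$.

\textbf{The exponent.}
At a constant step $\gamma$, each iteration multiplies $x_t=(e_t,m_{t-1})$ by an invertible matrix $M_\gamma(z_t)$. With $\Pi_n=M_\gamma(z_{n-1})\cdots M_\gamma(z_0)$, the top Lyapunov exponent is
\[
\chi(\gamma)=\lim_n\tfrac1n\E\log\|\Pi_n\|=\inf_n\tfrac1n\E\log\|\Pi_n\|.
\]

\section{Main Result: One Exponent Sets the Threshold}
\label{sec:main}

Near the minimizer Adam's step is close to $\eta/\eps$. The first theorem says that the exponent at this one step governs the whole run, although the step takes many other values on the way.

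\begin{theorem}
\label{thm:one}
Run \eqref{eq:adam} from any $e_0\ne0$. All moments of $e_t$ are bounded in $t$, and the following hold.
\begin{enumerate}
\item[(a)] If $\chi(\eta/\eps)<0$, then $t^{-1}\log|x_t|\to\chi(\eta/\eps)$ almost surely, and $\E|e_t|^p\to0$ for every $p>0$.
\item[(b)] If $\chi(\eta/\eps)>0$, there is $c>0$, independent of $e_0$, with $\liminf_T\frac1T\sum_{t<T}|e_t|^2\ge c$ almost surely.
\end{enumerate}
\end{theorem}

The second theorem reads the sign of the exponent from the spectrum.

\begin{theorem}
\label{thm:two}
There are $c,C,d_0>0$, depending only on $\beta_1$, with the following properties.
\begin{enumerate}
\item[(a)] $\chi(\gamma)<0$ for $0<\gamma\le\gamma^\ast$, and on an open interval around $\gamma^\ast$.
\item[(b)] $\chi(\gamma)>0$ for all $\gamma\ge(1+Cr^{-2})\gamma^\ast$.
\item[(c)] If $H$ is a multiple of the identity and $d\ge d_0$, then $\chi(\gamma)<0$ for $0<\gamma\le(1+cr^{-2})\gamma^\ast$.
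\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Zeroth-order Adam converges from every start, almost surely at a linear rate and in every moment, for all $\eps\ge\eps^\ast$ and for $\eps$ slightly below $\eps^\ast$. From every nonzero start it has a floor when $\eps\le\eps^\ast/(1+Cr^{-2})$. The term $r^{-2}$ cannot be replaced by one of smaller order.
\end{corollary}

\textbf{Why a local exponent decides.}
Far from the minimizer the updates are bounded and point inward on average, so the run keeps returning to a bounded set. If one sign vector is drawn many times in a row, Adam projects the error onto the hyperplane $H$-orthogonal to that vector. A finite sequence of draws can therefore bring any state near the minimizer, where the exponent takes over. The projection step needs $\eta\tau/\eps<L$, and a reflection argument shows that this holds whenever the exponent is negative.

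\textbf{Why the window is narrow.}
We exhibit a quadratic form that is a martingale at the step $\gamma^\ast$. Its logarithm drifts downward there, which opens the window. We bound its fluctuations by a multiple of $G^2$, the same quantity that drives its mean away from $\gamma^\ast$, so the condition number never enters.

\textbf{Other Hessians.}
The convergence in Theorem~\ref{thm:one}(a), without the exact rate, holds for every $H\succ0$ provided also $\eta\tau/\eps<L/2$ (end of Appendix~\ref{app:one}).

\section{The Floor in Every Direction}
\label{sec:floor}

Replacing $(H,e,\eps)$ by $(H/\tau,e/\eta,\eps/(\eta\tau))$, we take $\eta=\tau=1$ in this section. Then $\eps^\ast=\frac12-O(1/r)$.

\textbf{The height of the floor.}
Momentum spreads one estimate over many later steps, so what matters is the total step that the estimate receives. Let $(\xi_j)_{j\in\mathbb Z}$ be independent standard Gaussians, and for $G>0$ define
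\begin{gather*}
R_j^2=(1-\beta_2)\sum_{l\ge0}\beta_2^l\xi_{j-l}^2,\qquad
\Gamma=(1-\beta)\sum_{j\ge0}\frac{\beta^j}{\eps+GR_j},\\
\mu(G)=\E[\xi_0^2\Gamma],\qquad \omega(G)=G^2\,\E[\xi_0^2\Gamma^2].
\end{gather*}
At gradient norm $G$, the number $\mu$ is the effective step and $\omega$ is the noise added to each coordinate. For $\beta_2\ge0.95$ and $\eps<\frac12$, Lemma~\ref{lem:gauss} shows that the balance $\omega(G)=2\mu(G)G^2$ has exactly one positive root $G_\ast$, and that
\begin{equation}
\label{eq:gstar}
G_\ast=\bigl(\tfrac12-\eps\bigr)\bigl(1+O(1-\beta_2)\bigr)
\end{equation}
with an absolute implied constant. The root does not depend on the spectrum.

\begin{theorem}
\label{thm:three}
Fix $\beta_1$, $\beta_2\ge0.95$, $K\ge2$ and $\delta>0$. Let $H\succ0$, not necessarily diagonal, have trace $1$ and orthonormal eigenvectors $q_i$. Suppose that the start satisfies
\begin{equation}
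\label{eq:start}
G_0\le K,\qquad \sup_{u\ge0}\|\exp(-uH)g_0\|_\infty\le r^{-1/3},\qquad
\sum_{i:\ \lambda_i\ip{q_i}{e_0}^2\ge1/K}\lambda_i\ \ge\ 2\eps+\frac1K,
\end{equation}
and that $\lambda_{\min}^{-1}\log^3r\le T\le r^K$. The following hold for all sufficiently large $r$, uniformly in $H,e_0,\eps,T$.
\begin{enumerate}
\item[(a)] With probability at least $1-r^{-K}$, $\ |G_T-G_\ast|\le r^{-1/2+\delta}$.
\item[(b)] Let $H$ be diagonal, and fix a smooth $\varphi$ whose derivatives grow at most polynomially. For every $i$,
\[
\bigl|\E\,\varphi\bigl(\sqrt{\lambda_i}\,e_{T,i}/G_\ast\bigr)-\E\,\varphi(\xi_0)\bigr|\le r^{-1/2+\delta}.
\]
In particular $\E e_{T,i}^2=(1+O(r^{-1/2+\delta}))\,G_\ast^2/\lambda_i$.
\end{enumerate}
\end{theorem}

Since $\gamma^\ast=2+O(1/r)$, part (b) is the profile \eqref{eq:kyo} for Adam's own step, with the free parameter $G$ determined. The bounds are uniform as $\eps\to0$, so they include the default constant.

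\textbf{The start.}
Condition \eqref{eq:start} asks that the gradient be spread over many coordinates and that enough directions not start far below the floor. It allows polynomially large condition numbers. For example, take $\lambda_k\propto(1+k/n)^{-s}$ with $s>1$ and $n\le d\le n^{O(1)}$, and $e_{0,k}=\pm\sqrt n$. Then $r\asymp n$, and for each fixed $\eps<\frac12$ the condition holds for some $K$ and all large $n$.

\section{Discussion}
\label{sec:discussion}

\textbf{What the mean-field model gets right.}
Its condition for convergence is sufficient at every effective rank. Its momentum correction is also real for a single run. For $H=I$ we have $\gamma^\ast=2/(d-2\kappa)$, a relative correction of order $1/d$ to $2/\tau$, while the window has order $1/d^2$. For large $r$, its floor is right up to the factor in \eqref{eq:gstar}.

\textbf{What changes.}
A floor does not appear at every $\eps<\eps^\ast$, and at $\eps=\eps^\ast$ convergence is still linear. The mean-field argument also assumes that the second moment averages over more steps than the strongest modes need to mix. Theorem~\ref{thm:three} holds in the opposite regime: the averaging window is fixed, while every mode needs at least order $r$ steps.

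\textbf{Medians.}
Precision walls are usually read from medians over seeds, which second moments do not determine. Theorem~\ref{thm:three}(b) gives the median of $|e_{T,i}|$ as $(0.674\ldots+o(1))\,G_\ast/\sqrt{\lambda_i}$.

\section{Related Work}

\textbf{Zeroth-order stability.}
The closest work is \citet{kyo}, to whom $\gamma^\ast$, the profile \eqref{eq:kyo} and the prediction $\eps^\ast$ are due. \citet{song} give exact mean-square limits for zeroth-order descent, for its momentum form, and for Adam with a frozen preconditioner. \citet{dbouk} study zeroth-order methods with a scalar second moment and give upper bounds on smooth losses. We know of no earlier proof of a threshold in $\eps$, or of the height of the floor, for unmodified zeroth-order Adam.

\textbf{Adam with exact gradients.}
\citet{loh} show that the global threshold of deterministic RMSProp on quadratics is sharp and study the dynamics beyond it. \citet{fong} prove that full-batch Adam is pushed toward its stability limit on rank-one and some diagonal quadratics. The coordinate $h_t$ in our Lemma~\ref{lem:steer} appears in their rank-one analysis, which also uses an adaptive Lyapunov function.

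\textbf{High-dimensional limits.}
Volterra equations for stochastic gradient descent appear in \citet{paquette}. \citet{highline} prove deterministic limits for scalar adaptive steps, including RMSProp with a window that grows with the dimension. \citet{xiao} treat sign descent and give a heuristic for Adam. Our function $\mu$ is an instance of the Adam vector field of \citet{dereich}. Theorem~\ref{thm:three} concerns times beyond the slowest relaxation time and gives relative accuracy in each coordinate.

\textbf{Borrowed tools.}
Combining a boundary Lyapunov exponent with accessibility is the method of stochastic persistence theory~\citep{benaim}. We also use the drift argument of \citet{hajek}, the cyclic projections of \citet{kaczmarz}, the usual shifted iterate for momentum~\citep{ghadimi}, and the notation for stochastic domination of \citet{erdos}.

\section{Limitations}
\label{sec:limits}

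\begin{enumerate}
\item \textbf{Setting.} The loss is an exact quadratic, with one sign vector per step and no minibatch noise. The cases $\beta_1=0$ and $d\le2$ are left out. Only Theorem~\ref{thm:three}(a) and the remark closing Section~\ref{sec:main} cover non-diagonal Hessians.
\item \textbf{Inside the window.} We do not decide the case $\chi=0$, and do not show that $\chi$ changes sign only once.
\item \textbf{The floor.} Theorem~\ref{thm:three} needs large $r$, a polynomial budget and condition \eqref{eq:start}. A pure power law $k^{-s}$ with $s>1$ has bounded $r$, so only Theorems~\ref{thm:one} and~\ref{thm:two} apply to it.
\item \textbf{Constants.} We have not computed the constants in Theorems~\ref{thm:two} and~\ref{thm:three}, and report no experiments.
\end{enumerate}

\appendix

\section{Derivation of Theorem~\ref{thm:one}}
\label{app:one}

Here $c,C$ may depend on $H$ and the hyperparameters, but not on $t$ or $e_0$. Write $\bar\gamma=\eta/\eps$ and $Y_t=|H^{1/2}e_t|$. The \emph{state} at time $t$ is $(x_t,v_{t-1})$.

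\begin{lemma}
\label{lem:bounded}
We have $|e_{t+1}-e_t|\le C$, $\ |m_{t-1}|+\sqrt{v_{t-1}}\le C(1+|e_t|)$, and $\sup_t\E\exp(c|e_t|)<\infty$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:kick}. It gives $|a_{t-l}-\ip{z_{t-l}}{g_t}|\le Cl$, hence the second bound and $\gamma_t\ge c/(1+|e_t|)$. Using \eqref{eq:kick} again,
\[
\gamma_t\ip{g_t}{m_t}=(1-\beta)\sum_{l}\beta^l\gamma_ta_{t-l}\ip{z_{t-l}}{g_t}\ge(1-\beta)\gamma_ta_t^2-C\sum_ll\theta^l .
\]
Since $\E[a_t^2\mid\F_t]\ge\lambda_{\min}Y_t^2$, we get $\E[Y_{t+1}^2\mid\F_t]\le Y_t^2-cY_t+C$. By Jensen's inequality $\E[Y_{t+1}\mid\F_t]\le Y_t-c$ when $Y_t$ is large. The increments of $Y_t$ are bounded, so for small $s>0$ Taylor's formula gives $\E[\exp(sY_{t+1})\mid\F_t]\le(1-cs)\exp(sY_t)+C$. Iterating proves the last claim.
\end{proof}

\begin{lemma}
\label{lem:steer}
Let $\bar\gamma\tau<L$. Take either $\gamma_t=\eta/(\sqrt{v_t}+\eps)$ or $\gamma_t\equiv\bar\gamma$. From any state, finite sequences of sign vectors lead arbitrarily close to the zero state.
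\end{lemma}

\begin{proof}
First repeat one vector $z$. Put $n_t=L\ip{z}{Hm_t}/(2\tau)$ and $s_t=2\tau\gamma_t/L\le2\tau\bar\gamma/L<2$. As $z^\top Hz=\tau$,
\[
n_t=\beta n_{t-1}+(1+\beta)a_t,\qquad a_{t+1}=a_t-s_tn_t .
\]
For $h_t=n_{t-1}+a_t$ this gives $\beta h_t=n_t-a_t$, and therefore
\[
h_{t+1}-\beta h_t=a_{t+1}+a_t,\qquad h_{t+1}+\beta h_t=(2-s_t)n_t .
\]
Multiplying the two, with $\phi_t=s_t/(2-s_t)$,
\[
a_{t+1}^2+\phi_th_{t+1}^2=a_t^2+\beta^2\phi_th_t^2 .
\]
In the adaptive case $1/\phi_t=L\sqrt{v_t}/(\eta\tau)+(L/(\bar\gamma\tau)-1)$, and the second term is positive. Since $v_t\ge\beta_2v_{t-1}$, in both cases $\phi_t\le\phi_{t-1}/\sqrt{\beta_2}$. Thus $a_t^2+\phi_{t-1}h_t^2$ falls at each step by at least $(1-\beta\theta)\phi_{t-1}h_t^2$. So $a_t$ and $v_t$ are bounded, $\phi_t$ is bounded below, and $h_t\to0$. Then $n_t$, $a_t$, $m_t$ and $v_t$ tend to zero.

Let $P_z$ be the $H$-orthogonal projection onto $\{e:\ip z{He}=0\}$. Because $P_zm_t=\beta P_zm_{t-1}$ and $a_t\to0$, the error converges. If the initial momentum is zero, its limit is $P_z$ applied to the initial error.

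By continuity, the closure of the set of reachable states is preserved by every step. It therefore contains a state $(e,0,0)$, and with it $(P_ze,0,0)$ for every $z$. The product of the $P_z$ over a basis of sign vectors has $H$-norm below $1$, since a vector whose norm it preserves is $H$-orthogonal to the whole basis. So the closure contains zero.
\end{proof}

\begin{lemma}
\label{lem:large}
If $\gamma\tau=L$ then $\chi(\gamma)\ge0$. If $\gamma\tau>L$ then $\chi(\gamma)>0$.
\end{lemma}

\begin{proof}
At a constant step, with $s=2\gamma\tau/L$ and $e_{t-1}=e_t+\gamma m_{t-1}$,
\begin{equation}
\label{eq:two}
e_{t+1}=(1+\beta)\Bigl(e_t-\frac s\tau a_tz_t\Bigr)-\beta e_{t-1}.
\end{equation}
The vector in the large parentheses has squared $H$-norm $Y_t^2+s(s-2)a_t^2/\tau$. As $s\ge2$ and $a_t^2\le\tau Y_t^2$, its $H$-norm is at least $Y_t+(s-2)a_t^2/(2\tau Y_t)$. Start from $e_0\ne0$ with zero momentum and put $D_t=Y_t-\beta Y_{t-1}$. The triangle inequality gives, by induction, $0<D_t\le Y_t$ and
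\[
D_{t+1}\ge D_t\Bigl(1+\frac{(s-2)a_t^2}{2\tau Y_t^2}\Bigr).
\]
The ratio $a_t^2/Y_t^2$ is at most $\tau$ and has conditional mean at least $\lambda_{\min}$. So $\E\log D_t$ is nondecreasing, and it grows linearly if $s>2$.
\end{proof}

\begin{lemma}
\label{lem:uniform}
For every $\gamma>0$, $\ \frac1n\E\log|\Pi_nx|\to\chi(\gamma)$ uniformly over unit vectors $x$.
\end{lemma}

\begin{proof}
This conclusion holds for independent, identically distributed products from any finite set of invertible matrices with no common proper nonzero invariant subspace (\citealp{fk}; see the law of large numbers for irreducible linear random walks in \citealp{bq}). We check the hypothesis in the coordinates $(e,e_-)$ of \eqref{eq:two}.

The differences $zz^\top-z'z'^\top$ span the symmetric matrices $S$ with zero diagonal. So an invariant subspace containing $(e,e_-)$ contains every $(SHe,0)$. If it is nonzero, it contains a vector with $e\ne0$, because $(0,e_-)\mapsto(-\beta e_-,0)$. For distinct $i,j,k$ the matrix units satisfy
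\[
(E_{ij}+E_{ji})H(E_{jk}+E_{kj})H=\lambda_j\lambda_kE_{ik}.
\]
As $d\ge3$, the subspace contains $\R^d\times\{0\}$. It also contains the image of this set under one step, and so is the whole space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The moment bound is in Lemma~\ref{lem:bounded}. Write $\chi=\chi(\bar\gamma)$ and fix $\delta>0$. Choose $N$ such that $\E\log\|\Pi_N\|$, and $\E\log|\Pi_Nx|$ for every unit $x$, are within $N\delta$ of $N\chi$.

If $t$ is large and the state lies in a small neighborhood $\mathcal U$ of zero, the next $N$ steps are uniformly close to $\bar\gamma$. Let $\Pi$ be the constant-step product with the same signs. It ranges over finitely many invertible matrices, so we can choose $\mathcal U$ such that
\begin{equation}
\label{eq:local}
\bigl|\log|x_{t+N}|-\log|\Pi x_t|\bigr|\le N\delta .
\end{equation}
Always $0<\gamma_t\le\bar\gamma/(1-\beta)$, so the one-step matrices and their inverses are uniformly bounded. Hence $x_t\ne0$, and the increments $\Delta_k=\log(|x_{(k+1)N}|/|x_{kN}|)$ are bounded. By the strong law for martingales, almost surely
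\begin{equation}
\label{eq:slln}
\log|x_{nN}|=\sum_{k<n}\E[\Delta_k\mid\F_{kN}]+o(n).
\end{equation}
For large $k$, the $k$th term is within $2N\delta$ of $N\chi$ whenever the state is in $\mathcal U$.

\emph{Part (b).} Take $\delta=\chi/4$. By Lemma~\ref{lem:bounded}, the left side of \eqref{eq:slln} is at most $O(\log n)$. So the times $kN$ at which the state is outside $\mathcal U$ have lower density at least $c$. At those times $|x_t|^2+v_{t-1}\ge c$. Finally, \eqref{eq:adam} gives $\sum_{t<T}(|x_t|^2+v_{t-1})\le C\sum_{t<T}|e_t|^2$.

\emph{Part (a).} Take $\delta=|\chi|/4$. While the state stays in $\mathcal U$, \eqref{eq:local} bounds the change of $\log|x|$ from above by a random walk with steps $\log\|\Pi\|+N\delta$. These have negative mean. The walk tends to $-\infty$, and with probability at least $\frac12$ it never exceeds a fixed level. Also $v_s\le\max(v_{t-1},C\max_{t\le l\le s}|x_l|^2)$. So there is an open neighborhood $\mathcal U'$ of zero from which, at large times, the state tends to zero with probability at least $\frac12$.

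Lemma~\ref{lem:large} gives $\bar\gamma\tau<L$. Fix $K$. By Lemma~\ref{lem:bounded} the states with $|e_t|\le K$ lie in a compact set. By Lemma~\ref{lem:steer}, continuity and compactness, each is led into $\mathcal U'$ by a sign sequence of bounded length. This remains true with bias correction at large $t$, since the corrected maps converge uniformly on compact sets. Hence, for large $t$,
\[
\Prob(\text{the state tends to zero}\mid\F_t)\ge p_K>0\quad\text{on }\{|e_t|\le K\}.
\]
By Fatou's lemma $\liminf|e_t|<\infty$ almost surely. L\'evy's zero--one law now gives almost sure convergence. The state then stays in every $\mathcal U$ eventually, so \eqref{eq:slln} with arbitrary $\delta$ gives the rate. The moments converge by uniform integrability.
\end{proof}

\textbf{General Hessians.}
Lemma~\ref{lem:bounded} holds for every $H\succ0$, and the proof of convergence does not use Lemma~\ref{lem:uniform}. The proof of Lemma~\ref{lem:steer}, with $z^\top Hz$ in place of $\tau$, needs only a basis of sign vectors with $\bar\gamma z^\top Hz<L$. If $\bar\gamma\tau<L/2$, Markov's inequality shows that more than half of all sign vectors qualify. A hyperplane contains at most half of them, so such a basis exists.

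\section{Derivation of Theorem~\ref{thm:two}}
\label{app:two}

Scale so that $\tau=1$, and put $\rho=1/r=\lambda_{\max}$. Constants now depend only on $\beta$. The function $\psi$ is increasing, $\psi(2)<1$, and $\psi(L)>L/(2+2\kappa L)=1$. So $2<\gamma^\ast<L$. By Lemma~\ref{lem:large} it is enough to consider $\gamma\le L$. Primes mark the next step.

\textbf{An exact identity.}
For a state $(e,m)$ let $p=\gamma bm$ and $w=e-p$. Then
\begin{equation}
\label{eq:wp}
w'=w-\gamma az,\qquad p'=\beta(p+\gamma az),\qquad e=w'+p'/\beta .
\end{equation}
With $c_i=\lambda_i/(1+\kappa\gamma\lambda_i)$, define
\[
V=\sum_ic_i\Bigl[w_i^2+\frac{2\gamma\lambda_i}{1-\beta^2}\,e_i\bigl(e_i-(1-\beta)w_i\bigr)\Bigr].
\]
The discriminant shows that the $i$th bracket is positive definite exactly when $\gamma\lambda_i<L$, which holds here. Since $e'=\beta e+(1-\beta)w'$, one step changes $e_i(e_i-(1-\beta)w_i)$ by $-(1-\beta^2)e_i(p_i+\kappa\gamma az_i)$. It therefore changes the bracket by
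\[
\gamma^2a^2-2\gamma(1+\kappa\gamma\lambda_i)az_ie_i+2\gamma p_i(az_i-g_i).
\]
Summing, with $\delta=\psi(\gamma)-1$ and $h_i=c_ip_i$,
\begin{equation}
\label{eq:V}
V'-V=2\gamma\bigl[\delta a^2+\ip h{az-g}\bigr].
\end{equation}
Given the state, the last inner product has mean zero and $\E a^2=G^2$.

By compactness, the direction $x/|x|$ has a stationary law. Draw the state from it. Telescoping and Lemma~\ref{lem:uniform} give
\begin{equation}
\label{eq:furst}
2\chi(\gamma)=\E\log(V'/V).
\end{equation}

\textbf{Part (a).}
For $\gamma\le\gamma^\ast$ we have $\E[V'/V]\le1$. Jensen's inequality gives $\chi\le0$, with equality only if $V'=V$ almost surely. In that case, by continuity, $V'=V$ for every $z$ at every direction in the support of the stationary law. Every step preserves this support, so $V$ would be constant along every sign sequence started there. This contradicts Lemma~\ref{lem:steer}. Finally $\chi$ is an infimum of continuous functions, so the set $\{\chi<0\}$ is open.

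\textbf{The momentum holds little of the energy.}
From now on let $2\le\gamma\le L$, and let $\rho$ be smaller than a constant $\rho_0$. Put
\[
N=w^\top Hw,\qquad P=|Hp|^2,\qquad Z=N+P,\qquad u=P/Z,\qquad \ell=G^2/Z\le2\rho+2u .
\]
The product $e_i(e_i-(1-\beta)w_i)=(w_i+p_i)(\beta w_i+p_i)$ lies between $p_i^2/2-2w_i^2$ and $2p_i^2+2w_i^2$. Hence $V\asymp Z$.

Let $\xi=a/G$, with $\xi=0$ if $G=0$. By Khintchine's inequality, each moment of $\xi$, and of any normalized linear form in $z$, is bounded. The last equation of \eqref{eq:wp} gives $G^2\le CZ'$, and the first two give $Z\le C(Z'+a^2)$. Thus
\begin{equation}
\label{eq:nocollapse}
Z/Z'\le C(1+\xi^2).
\end{equation}

Write $a=\zeta+\varpi$ with $\zeta=\ip z{Hw}$ and $\varpi=\ip z{Hp}$. Using $\gamma\ge2$ and $|Hz|^2\le\rho$,
\begin{gather*}
N'=N-2\gamma a\zeta+\gamma^2a^2\ge N+2a^2-2\zeta^2\ge N+\varpi^2-4\zeta^2,\\
P'\ge\beta^2P-2L\sqrt{\rho P}\,|a|,\qquad \sqrt{P'}\le\beta\sqrt P+L\sqrt\rho\,|a| .
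\end{gather*}
So $Z'\ge Z_0-\mathcal E$, where $Z_0=N+\varpi^2+\beta^2P$ and $\mathcal E=4\zeta^2+2L\sqrt{\rho P}|a|$. Since $|Hw|^2\le\rho N$, each $L^k$ norm of $\mathcal E/Z$, given the state, is $O(\sqrt\rho)$. With \eqref{eq:nocollapse},
\[
\sqrt{u'}\le\sqrt{\beta^2P/Z_0}\,\bigl(1+C(1+\xi^2)\mathcal E/Z\bigr)+C\sqrt{\rho\ell}\,(1+\xi^2).
\]
Always $\beta^2P/Z_0\le u$, and $\beta^2P/Z_0\le(1-c)u$ when $\varpi^2\ge P/2$. By the Paley--Zygmund inequality the latter event has probability at least $1/12$. So, given the state, the $L^4$ norm of $\sqrt{u'}$ is at most $(1-c+C\sqrt\rho)\sqrt u+C\sqrt{\rho\ell}$.

Now take $L^4$ norms over the stationary law, under which $u'$ and $u$ have the same distribution. This gives $\E u^2\le C\rho^2\E\ell^2$. The Cauchy--Schwarz inequality and $\ell^2\le2\rho\ell+2\ell u$ then give the other two bounds in
\begin{equation}
\label{eq:moments}
\E u^2\le C\rho^2\,\E\ell^2,\qquad \E[\ell u]\le C\rho\,\E\ell^2,\qquad \E\ell^2\le4\rho\,\E\ell .
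\end{equation}

\textbf{Part (b).}
Let $\gamma>\gamma^\ast$. As $\psi'\asymp1$ on $[2,L]$, we have $\delta\asymp\gamma-\gamma^\ast$. Insert $\log y\ge(y-1)-(y-1)^2/y$ in \eqref{eq:furst}. By \eqref{eq:V}, \eqref{eq:nocollapse}, $|h|^2\le P$ and \eqref{eq:moments},
\[
2\chi\ge c\delta\,\E\ell-C\delta^2\,\E\ell^2-C\,\E[\ell u]\ge\bigl(c\delta-C\delta^2\rho-C\rho^2\bigr)\E\ell .
\]
Here $\E\ell>0$, because a nonzero state with $e=0$ has $e'\ne0$. Since $\delta\le L/2$, the bound is positive once $\rho_0$ is small and $\delta$ exceeds a large multiple of $\rho^2$. To cover $\rho\ge\rho_0$, enlarge the constant in the theorem until $2(1+C\rho_0^2)>L$, and apply Lemma~\ref{lem:large}.

\textbf{Part (c).}
Now $H=\rho I$ with $\rho=1/d$. By part (a) we may assume $0\le\delta\le\rho^2$. From \eqref{eq:moments} and $(\E\ell)^2\le\E\ell^2$ we get $\E\ell\le4\rho$ and $\E u^2\le C\rho^4$. So $u\le C\rho^2$ with probability at least $\frac12$. Fix such a state and scale it to $Z=1$. Then
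\[
G^2\asymp\rho,\qquad a^2\le dG^2\le C,\qquad V'\le C,\qquad |h'|+|g'-g|\le C\rho(1+|\xi|).
\]
Let $B(g,h)=(g_ih_j+g_jh_i)_{i<j}$. The variance of $\ip h{az-g}$ is $|B(g,h)|^2\le2|g|^2|h|^2$. We have $|B(g,z)|^2=(d-2)G^2+a^2$ and $\E B(g,az)=B(g,g)$. So the random vector $B(g,az)$ has total variance at least $(d-4)G^4$. Since $h'=c_1\beta(p+\gamma az)$ and $c_1\asymp\rho$, it follows that $\E|B(g,h')|^2\ge c\rho^3$. Replacing $g$ by $g'$ changes $B(g,h')$ by $O(\rho^2)$ in $L^2$.

By \eqref{eq:V}, the increment $V''-V'$ therefore has $L^2$ and $L^4$ norms of order exactly $\rho^{3/2}$. By Paley--Zygmund, $|V''/V'-1|\ge c\rho^{3/2}$ with probability at least $c$. Using stationarity and $\log y\le y-1-c\min\{(y-1)^2,1\}$ in \eqref{eq:furst},
\[
2\chi\le C\delta\rho-c\rho^3 .
\]
This is negative when $\delta$ is at most a small multiple of $\rho^2$. \qed

\section{Derivation of Theorem~\ref{thm:three}}
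\label{app:three}

Here $\eta=\tau=1$ and $\rho=1/r$. We first study the scalar function $\Phi$ defined by $\Phi(G^2)=\omega(G)/(2\mu(G))$. We then compute the effect of one estimate, derive a Volterra equation for $G_t^2$, and solve it.

\begin{lemma}
\label{lem:gauss}
Let $\alpha=1-\beta_2\le0.05$. With absolute constants, $\mu\asymp1/(\eps+G)$ and $\omega\asymp G^2/(\eps+G)^2$, and $\log\mu$ and $\log\omega$ are Lipschitz in $\log G$. Moreover
\begin{equation}
\label{eq:Phi}
\frac{G^2}{2\eps+4G}\le\Phi(G^2)\le CG,\qquad
0\le\frac{d\log\Phi(G^2)}{d\log G}\le2-\frac{G}{39(\eps+G)} .
\end{equation}
If $\eps<\frac12$, then $\Phi$ has exactly one positive fixed point $G_\ast^2$, and \eqref{eq:gstar} holds.
\end{lemma}

\begin{proof}
Let $\E^\ast[\,\cdot\,]=\E[\xi_0^2\,\cdot\,]$. Then $\E^\ast R_j^2=1+2\alpha\beta_2^j$. The weights $\alpha\beta_2^l$ in $R_j^2$ are at most $\alpha$ and sum to $1$. Since $R_j^{-2}$ decreases in $\xi_0^2$, concavity of the logarithm gives
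\[
\E^\ast R_j^{-2}\le\E R_j^{-2}=\int_0^\infty\prod_l(1+2s\alpha\beta_2^l)^{-1/2}ds\le\int_0^\infty(1+2s\alpha)^{-1/(2\alpha)}ds=\frac1{1-2\alpha}.
\]
Hence $\E^\ast(R_j-1/R_j)^2\le\Delta^2:=2\alpha+2\alpha/(1-2\alpha)<0.22$.

Put $x_j=(\eps+G)/(\eps+GR_j)$ and $Y=-G\,\partial_G\Gamma\in[0,\Gamma]$. With weights $(1-\beta)\beta^j$, the variable $(\eps+G)\Gamma$ is the average of the $x_j$, and $(\eps+G)^2Y/G$ is the average of the $R_jx_j^2$. Each of these terms lies between $R_j$ and $1/R_j$. So both averages are within $\Delta$ of $1$ in $L^2(\E^\ast)$. This gives the sizes of $\mu$ and $\omega$ and the upper bound on $\Phi$, while $0\le Y\le\Gamma$ gives the Lipschitz claim. Jensen's inequality gives $\Phi(G^2)/G^2\ge\E^\ast\Gamma/2\ge1/(2\eps+4G)$. Next,
\[
\frac{d\log\Phi(G^2)}{d\log G}=2-2\frac{\E^\ast[\Gamma Y]}{\E^\ast\Gamma^2}+\frac{\E^\ast Y}{\E^\ast\Gamma}\ge0 .
\]
For both $\Gamma$ and $Y$, the variance over the squared mean is at most $\Delta^2/(1-\Delta^2)<0.3$. Therefore
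\[
2\frac{\E^\ast[\Gamma Y]}{\E^\ast\Gamma^2}\ge\frac{2\cdot0.7}{1.3}\,\frac{\E^\ast Y}{\E^\ast\Gamma},\qquad
\frac{\E^\ast Y}{\E^\ast\Gamma}\ge\frac{1-\Delta}{1+\Delta}\,\frac G{\eps+G}\ge\frac G{3(\eps+G)},
\]
which proves \eqref{eq:Phi}. So $\Phi(G^2)/G^2$ decreases strictly to $0$, and it exceeds $1$ for small $G$ if $\eps<\frac12$. This gives the fixed point.

Let $(\eps+G)W$ be the average of the $R_jx_j$, so that $1=\eps\Gamma+GW$. At the fixed point $\frac12\E^\ast\Gamma^2=\E^\ast[\Gamma(\eps\Gamma+GW)]$, that is,
\[
G_\ast=(\tfrac12-\eps)\,\E^\ast\Gamma^2/\E^\ast[\Gamma W].
\]
With $q=G/(\eps+G)$ we have $x_j=1/(1+q(R_j-1))$ and $R_jx_j=1/(1+(1-q)(1/R_j-1))$. Each equals $1+k(R_j^2-1)+O((R_j-1/R_j)^2)$ for a number $|k|\le\frac12$. So each has mean $1+O(\alpha)$ and variance $O(\alpha)$ under $\E^\ast$, and \eqref{eq:gstar} follows.
\end{proof}

\textbf{Conventions.}
Constants may now depend on $\beta,\beta_2,K$. The hypotheses give $\eps<\frac12$, and they bound $d$, $T$, $1/\lambda_{\min}$ and $|e_0|$ by powers of $r$. A quantity is \emph{negligible} if it is $O(r^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\Prob(|X|>r^\delta Y)$ is negligible for every $\delta>0$, uniformly in all indices and admissible data.

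Such bounds survive unions over polynomially many indices. They also survive conditional expectation, by Markov's inequality, if $|X|\le r^C$, $Y\ge r^{-C}$ and $Y$ is measurable for the conditioning. For $\F_s$-measurable $h$ and $B$, the Hoeffding and Hanson--Wright inequalities give
\[
\ip{z_s}h\prec|h|,\qquad z_s^\top Bz_s-\tr B\prec\|B\|_F,\qquad |Hz_s|\prec\|H\|_F\le\sqrt\rho .
\]

\textbf{Removing the momentum.}
Define
\[
\Gamma_t=(1-\beta)\sum_{j\ge0}\beta^j\gamma_{t+j},\qquad k_t=\Gamma_ta_t,\qquad w_t=e_t-b\,\Gamma_tm_{t-1}.
\]
From $\Gamma_t=(1-\beta)\gamma_t+\beta\Gamma_{t+1}$ and \eqref{eq:kick},
\begin{equation}
\label{eq:w}
w_0=e_0,\qquad w_{t+1}=w_t-k_tz_t,\qquad |k_t|\le C .
\end{equation}
These variables depend on the future. Let $J=\lceil\log^2r\rceil$. Cutting the series for $\Gamma_t$ at $j=J$ changes $k_t$ and each coordinate of $w_t$ by $O(\theta^J)$, which is negligible. In the estimates below we therefore treat them as $\F_{t+J+1}$-measurable.

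A bar denotes the value $J$ steps earlier: $\bar e_s=e_{s-J}$, $\bar g_s=g_{s-J}$ and $\bar\E_s=\E[\,\cdot\mid\F_{s-J}]$, with negative times read as $0$. Put $\mu_s=\mu(|\bar g_s|)$ and $\omega_s=\omega(|\bar g_s|)$. For $|l-s|\le J$, \eqref{eq:kick} shows that $e_l-\bar e_s$ and $w_l-\bar e_s$ are combinations of $z_0,\dots,z_{l-1}$ whose coefficients have total size $O(J)$. Hence
\begin{equation}
\label{eq:move}
|g_l-\bar g_s|+|Hw_l-\bar g_s|\prec\sqrt\rho .
\end{equation}

\textbf{A deterministic curve.}
Let $X_\circ=\sum_i\lambda_iS_i$, where $S_i'(u)=2\lambda_i(\Phi(X_\circ(u))-S_i(u))$ and $S_i(0)=\lambda_i\ip{q_i}{e_0}^2$. The function $\mathcal K(u)=2\tr(H^2\exp(-2uH))$ is a probability density on $[0,\infty)$, and $X_\circ$ solves
\begin{equation}
\label{eq:volterra}
X(u)=|\exp(-uH)g_0|^2+\int_0^u\mathcal K(u-u')\,\Phi(X(u'))\,du' .
\end{equation}
Since $\Phi(x)\le C\sqrt x$, both $X_\circ$ and $G_\ast^2$ are at most a constant $x_+$. By \eqref{eq:Phi} there is a constant $x_->0$ with $\Phi(x_-)\le1/K$ and $(2\eps+1/K)\Phi(x_-)>x_-$. Every $S_i$ counted in \eqref{eq:start} starts at or above $\Phi(x_-)$ and stays there as long as $X_\circ\ge x_-$, which in turn keeps $X_\circ>x_-$. So $X_\circ\ge x_-$ always. Also $G_\ast^2\ge x_-$, since $2\eps+1/K\le1$ gives $\Phi(x_-)>x_-$.

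On $I=[x_-/2,2x_+]$, \eqref{eq:Phi} gives
\begin{equation}
\label{eq:contract}
|\log\Phi(x)-\log\Phi(x')|\le(1-c)\,|\log x-\log x'| .
\end{equation}
Let $\sigma\ge1$ be the first time at which $G_t^2\notin I$ or $\|g_t\|_\infty>r^{-1/4}$.

\begin{lemma}
\label{lem:step}
For $J\le s\le T$, on the event $\{s-J<\sigma\}$,
\begin{equation}
\label{eq:stepa}
\bigl|\bar\E_s[k_sz_s]-\mu_s\bar g_s\bigr|+\bigl|\bar\E_sk_s^2-\omega_s\bigr|\prec\sqrt\rho .
\end{equation}
If $H$ is diagonal, then also
\begin{equation}
\label{eq:stepb}
\bar\E_s[k_sz_{s,i}]-\mu_s\bar g_{s,i}\prec\sqrt\rho\,|\bar g_{s,i}|+\lambda_i,\qquad
\bar\E_s\bigl[k_sz_{s,i}(w_{s,i}-\bar e_{s,i})\bigr]\prec|\bar g_{s,i}|+\lambda_i .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $s$ from barred symbols. On the window $|l-s|\le J$ compare $a=(a_l)$ with $a^0=(\ip{z_l}{\bar g})$, whose entries are independent given $\F_{s-J}$. By \eqref{eq:move}, $|a-a^0|\prec\sqrt\rho$.

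\emph{Smoothing.} Fix $\delta\in(0,\frac14)$. By the Berry--Esseen theorem, an entry of $a^0$ is $O(r^{-\delta})$ with probability $O(r^{-\delta})$. Let $0\le j\le J$ and fix $n$. If the window contributes less than $r^{-2\delta}$ to $v_{s+j}$, then the $n$ entries of $a$ ending at $s+j$ are $O(r^{-\delta})$. Outside an event of negligible probability the same then holds for $a^0$, and this has probability $O(r^{-n\delta})$. As $n$ is arbitrary, so small a contribution has negligible probability. In particular $\gamma_{s+j}\prec1$. The same argument applies to independent Gaussian inputs of variance $|\bar g|^2$.

In the formula for $k_s$, drop the bias corrections and all terms outside the window. Multiply each step by a smooth cutoff that is $0$ for $v\le r^{-2\delta}/2$ and $1$ for $v\ge r^{-2\delta}$. This defines a function $F(a)$ with $|F|\le C$, whose partial derivatives of order at most five are $O(r^{C\delta})$. Outside an event of negligible probability, $k_s-F(a)$ is negligible. We suppress factors $r^{C\delta}$, because $\delta$ is arbitrary and the conclusions do not involve $F$.

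\emph{Frozen gradient.} Let $\partial F$ be the derivative in the entry $a_s$. For the Gaussian inputs, up to negligible errors, $\E F^2=\omega_s$ by definition and $\E\,\partial F=\mu_s$ by Gaussian integration by parts. Replace the Gaussians by signs one coordinate at a time. Three moments match, so these expectations change by $O(J\sum_i\bar g_i^4)\prec\sqrt\rho$. Averaging over $z_{s,i}$ and using the trapezoid rule,
\begin{equation}
\label{eq:frozen}
\bar\E[F(a^0)z_{s,i}]=\bar g_i\,\bar\E\,\partial F(a^0)+O(|\bar g_i|^3)=\mu_s\bar g_i+O_\prec(\sqrt\rho\,|\bar g_i|).
\end{equation}
Now $X=k_s-F(a^0)\prec\sqrt\rho$, and $|\bar\E[Xz_s]|^2\le\bar\E X^2$ by Bessel's inequality. This proves \eqref{eq:stepa}.

\emph{One coordinate.} Let $H$ be diagonal. Let $\Delta$ denote the change when $z_{s,i}$ is switched from $-1$ to $+1$ with all other signs fixed, so that $\bar\E[Xz_{s,i}]=\frac12\bar\E\Delta X$ for any $X$. The bounds above hold for both runs. We have $\Delta a_l=0$ for $l<s$, and $\Delta a_s=2g_{s,i}=2\bar g_i+O(J\lambda_i)$. Put $D=\max_{s\le l\le s+J}|\Delta a_l|$. For $l$ in this range,
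\[
\gamma_l\prec1,\qquad\Delta\gamma_l\prec D,\qquad|Hm_l|\prec\sqrt\rho,\qquad|H\Delta m_l|\prec\sqrt\rho\,D+\lambda_i .
\]
Summing the updates gives $\Delta a_l=\ip{z_l}{\Delta g_l}\prec|\Delta g_l|\prec\sqrt\rho\,D+\lambda_i$ for $l>s$. Hence $D\prec|\bar g_i|+\lambda_i$ and $|\Delta a-\Delta a^0|\prec\sqrt\rho\,|\bar g_i|+\lambda_i$. By the mean value theorem,
\[
\Delta F(a)-\Delta F(a^0)\prec|\Delta a-\Delta a^0|+\sqrt\rho\,|\Delta a^0|\prec\sqrt\rho\,|\bar g_i|+\lambda_i .
\]
With \eqref{eq:frozen} this is the first bound in \eqref{eq:stepb}. The product $k_s(w_{s,i}-\bar e_i)$ depends on $z_{s,i}$ only through $a_s$ and $\Gamma_s$. It therefore changes by $O_\prec(D)$, which gives the second bound.
\end{proof}

\begin{lemma}
\label{lem:volterra}
Let $u_t=\sum_{s<t}\mu_s$. For $t\le\min(T,\sigma)$,
\begin{gather*}
\|g_t-\exp(-u_tH)g_0\|_\infty\prec\sqrt\rho,\\
G_t^2=|\exp(-u_tH)g_0|^2+\tfrac12\sum_{s<t}\omega_s\,\mathcal K(u_t-u_{s+1})+O_\prec(\sqrt\rho).
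\end{gather*}
\end{lemma}

\begin{proof}
Fix an integer $U\le CT$. Keep only the times $s$ with $s-J<\sigma$ and $u_{s+1}\le U$, a condition that is $\F_{s-J}$-measurable. Put
\[
D_s=H\exp(-(U-u_s)H),\qquad B_s=D_{s+1}^2,\qquad \pi_s=\min\{\rho,1/(U-u_{s+1})\}.
\]
These are $\F_{s-J}$-measurable, as is $D_{s+1}$. Each of $\|D_{s+1}\|$, $\|H^{-1}B_s\|$ and $\tr B_s$ is at most $\pi_s$. As $\mu_s\asymp1$, we have $\sum\pi_s\le C\log r$ and $\sum\pi_s^2\le C\rho$.

For $\F_{s-J}$-measurable vectors $h_s$ and numbers $c_s$ of size $O(\pi_s)$, every partial sum satisfies
\begin{equation}
\label{eq:sum}
\sum_s\bigl[\ip{h_s}{k_sz_s-\mu_s\bar g_s}+c_s(k_s^2-\omega_s)\bigr]\prec\sqrt\rho .
\end{equation}
Indeed, the first $J$ terms contribute $O_\prec(\rho)$. By \eqref{eq:stepa}, the conditional means of the others contribute $O_\prec(\sqrt\rho\sum\pi_s)$. In each residue class modulo $2J+1$, the centered terms are martingale differences. Because $|k_s|\le C$, they are conditionally sub-Gaussian with variance proxy $C\pi_s^2$. Azuma's inequality then gives \eqref{eq:sum}.

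By \eqref{eq:w} and \eqref{eq:move},
\[
D_{s+1}w_{s+1}-D_sw_s=-D_{s+1}(k_sz_s-\mu_s\bar g_s)+O_\prec(\sqrt\rho\,\pi_s).
\]
Likewise,
\begin{align*}
|D_{s+1}w_{s+1}|^2-|D_sw_s|^2
&=w_s^\top B_s\bigl(I-\exp(-2\mu_sH)\bigr)w_s-2k_sz_s^\top B_sw_s+k_s^2z_s^\top B_sz_s\\
&=-2\ip{B_s\bar e_s}{k_sz_s-\mu_s\bar g_s}+k_s^2\tr B_s+O_\prec(\sqrt\rho\,\pi_s).
\end{align*}
Here we expanded $w_s-\bar e_s$ in earlier sign vectors and used $z_s^\top B_sz_l\prec|B_sz_l|\le\pi_s|Hz_l|$ for $l<s$, together with $\|B_s\|_F\le\pi_s\sqrt\rho$. Note that $|B_s\bar e_s|\le\pi_s|\bar g_s|$.

Sum both identities over $s<t$ and apply \eqref{eq:sum}, coordinate by coordinate for the first. A union bound allows the choice $U=\lceil u_t\rceil$. Then $\exp(-(U-u_t)H)$ is within $\rho$ of the identity, and \eqref{eq:move} replaces $Hw_t$ by $g_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Let $t_1=\min(T,\sigma)$. For $s<t_1$ and $u\in[u_s,u_{s+1})$ put $X(u)=|\bar g_s|^2\in I$, so that $\omega_s/2=\mu_s\Phi(X(u))$. The kernel and the first term of \eqref{eq:volterra} change by a factor $1+O(\rho)$ over bounded intervals. By Lemma~\ref{lem:volterra} and \eqref{eq:move}, $X$ therefore solves \eqref{eq:volterra} on $[0,u_{t_1})$ up to $O_\prec(\sqrt\rho)$.

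Let $\Lambda=\sup|\log(X/X_\circ)|$ on this interval. Both terms of \eqref{eq:volterra} are nonnegative, so \eqref{eq:contract} gives $\Lambda\le(1-c)\Lambda+O_\prec(\sqrt\rho)$. Hence
\[
G_t^2=X_\circ(u_t)+O_\prec(\sqrt\rho),\qquad \|g_t\|_\infty\le r^{-1/3}+O_\prec(\sqrt\rho)\qquad(t\le t_1).
\]
Outside an event of negligible probability, neither stopping condition holds at $t_1$, so $\sigma>T$.

Now let $\Lambda(u)=\sup_{u'\ge u}|\log(X_\circ(u')/G_\ast^2)|$ and $W=\lambda_{\min}^{-1}\log r$. Beyond $W$, the first term of \eqref{eq:volterra} and the mass of $\mathcal K$ are $O(r^{-2})$. So \eqref{eq:contract} gives $\Lambda(u+W)\le(1-c)\Lambda(u)+O(r^{-2})$, and $X_\circ(u)=G_\ast^2+O(\rho)$ for $u\ge CW\log r$. Since $u_t\ge ct$ and $T\ge W\log^2r$, we conclude that $G_t-G_\ast\prec\sqrt\rho$ for $T/4\le t\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
Fix $i$, and write $\lambda=\lambda_i\le\rho$ and $\nu=\mu(G_\ast)\lambda$. Put
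\[
y_s=\sqrt\lambda\,w_{s,i}/G_\ast,\qquad \bar y_s=\sqrt\lambda\,\bar e_{s,i}/G_\ast,\qquad \zeta_s=y_{s+1}-y_s .
\]
Then $\zeta_s=O(\sqrt\lambda)$ and $y_s-\bar y_s=O(J\sqrt\lambda)$. For $T/3\le s<T$, use Lemma~\ref{lem:step}, the last estimate of part (a), and $\omega(G_\ast)=2\mu(G_\ast)G_\ast^2$. They show that
\begin{equation}
\label{eq:ou}
\bar\E_s\zeta_s+\nu\bar y_s,\qquad \bar\E_s\zeta_s^2-2\nu,\qquad \bar\E_s[\zeta_s(y_s-\bar y_s)]
\end{equation}
are all $O_\prec(\sqrt\rho\,\lambda(1+|\bar y_s|))$.

We first bound $y_s$. Let $M_t=\sum_{T/3\le s<t}(1-\nu)^{t-1-s}(\zeta_s-\bar\E_s\zeta_s)$. Azuma's inequality on residue classes gives $M_t\prec1$. By the first estimate in \eqref{eq:ou}, outside an event of negligible probability,
\[
|y_{s+1}-M_{s+1}|\le(1-\nu/2)\,|y_s-M_s|+\nu .
\]
As $|y_s|\le r^C$ always and $\nu T\ge c\log^3r$, we get $y_s\prec1$ for $T/2\le s\le T$.

For real $s\le T$ put $\varrho_s=\exp(-\nu(T-s))$ and $\varphi_s(y)=\E\,\varphi(\varrho_sy+\sqrt{1-\varrho_s^2}\,\xi_0)$. Then $\partial_s\varphi_s=\nu(y\varphi_s'-\varphi_s'')$, and each derivative of $\varphi_s$ in $y$ is bounded by $\varrho_s$ times a fixed polynomial in $|y|$. Taylor's formula, with derivatives taken at $\bar y_s$, gives
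\[
\varphi_{s+1}(y_{s+1})-\varphi_s(y_s)=\varphi_s'\cdot(\zeta_s+\nu\bar y_s)+\varphi_s''\cdot\bigl(\tfrac12\zeta_s^2-\nu+\zeta_s(y_s-\bar y_s)\bigr)+O_\prec(\lambda^{3/2}\varrho_s).
\]
By \eqref{eq:ou}, the expectation of this is $O(r^{\delta/2}\sqrt\rho\,\lambda\varrho_s)$ plus a negligible term. Sum over $T/2\le s<T$ and use $\sum_s\lambda\varrho_s\le C$. At the first of these times $\varrho_s$ is negligible, and so is $\E\varphi_s(y_s)-\E\varphi(\xi_0)$. Hence $\E\varphi(y_T)=\E\varphi(\xi_0)+O(r^{-1/2+\delta/2})$. Finally $y_T-\sqrt\lambda\,e_{T,i}/G_\ast=O(\sqrt\lambda)$ by \eqref{eq:kick}, which completes the proof.
\end{proof}

\end{document}
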